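# The Price of Certifying Stochastic Defenses via KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic transformation of an image can be certified against $\ell_\infty$ attacks by bounding the KL divergence between its outputs on clean and perturbed inputs. We determine how much this argument loses in the worst case over classes of $n$-pixel images, when the transformation is freely optimized subject to a bound on root-mean-square distortion. The benchmark is the best certificate that is valid for all base classifiers with a given constant margin. Up to logarithmic factors, the loss in radius is $n^{1/4}$.

For the lower bound, we construct an image distribution on which a randomized two-color discretization, with arbitrarily small constant distortion, certifies a constant radius. On the same distribution, every transformation with distortion at most $1/8$ has KL-certified accuracy below $1/n$ at radius $O(n^{-1/4}\sqrt{\log n})$. Conversely, if some transformation with distortion $D$ certifies radius $\rho\le D$ throughout a class, then an input-dependent Gaussian with distortion $O(D)$ has a KL certificate of radius $\Omega(\rho n^{-1/4}/\sqrt{\log n})$. Both constructions are information-theoretic, and we do not claim that they are efficient.

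## 1 Introduction

Small perturbations of an image can change the prediction of an accurate classifier. One way to protect a pre-trained classifier is to pass its input through a stochastic transformation. If the transformed clean image and the transformed adversarial image have similar distributions, then no classifier can treat them very differently. The transformation must also stay close to its input, so that the classifier remains useful.

Additive Gaussian noise is the standard choice [8, 15, 16]. At constant distortion it certifies an $\ell_\infty$ radius of order $n^{-1/2}$ on $n$ pixels. This order cannot be improved by other additive noises [4, 14], or by input-dependent schemes that must work on the whole input space [26].

A second approach exploits the structure of the clean images. Zhang and Liang [27] round noisy pixels to an image-dependent palette, and certify the result with an image-dependent bound on the KL divergence. On ImageNet their bound is about a third of the Gaussian bound, but it still certifies only very small radii. One can hope to do better by designing a better transformation, for example by quantizing patches [9]. The impossibility results above do not say how far this program can go, since they do not apply to transformations tailored to a class of images.

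In this paper, we ask whether the KL argument is itself an obstacle. For a fixed transformation it clearly can be: uniform noise has infinite KL divergence under every shift. That example disappears when we switch to Gaussian noise. The real question is whether some class of images admits a large certified radius although *no* transformation admits a comparable KL certificate. To our knowledge, the worst-case loss was previously known only to lie between a constant and $\sqrt n$.

We show that the loss is $n^{1/4}$ up to logarithmic factors, for a constant margin, radii at most the distortion, and a constant-factor allowance in distortion. The lower bound (Proposition 2) holds on all but a small fraction of the images, so it limits certified accuracy (Proposition 3). The upper bound (Proposition 1) holds for every class and is attained by a Gaussian whose mean and covariance depend on the input.

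The hard images are built as follows. Each is the average of a list of $m$ similar black-and-white pictures, together with a faint texture that encodes the list. After an attack of small constant size, most of the list can still be decoded, so returning a random member of the list is stable. On the other hand, replacing one member moves the image by only $O(m^{-1/2})$. If the pictures have dimension $d\gg m^2$, a fingerprinting argument shows that every accurate transformation has large KL divergence across some such replacement.

The difficulty is that an arbitrary list occupies $md\approx m^3$ bits, which would give only the exponent $1/6$. We prove that fingerprinting survives on a family of lists described by $O(d\log d)$ bits. This allows $m\approx\sqrt n$ and gives the optimal exponent.

## 2 Background

An image is a point of $[0,1]^n$, where each color channel counts as a separate pixel. A *transformation* $K$ assigns to each image $x$ a distribution $K_x$ on $\mathbb R^n$. It is *Gaussian* if every $K_x$ is Gaussian. We write $\|\cdot\|$ for the Euclidean norm and use natural logarithms.

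Let $\mathcal X\subseteq[0,1]^n$ be a nonempty class of clean images. We say that $K$ has *distortion $D$* on $\mathcal X$ if
$$\mathbb E_{y\sim K_x}\|y-x\|^2\le nD^2\qquad\text{for all }x\in\mathcal X .$$
For comparison, always returning a uniformly gray image has distortion $1/2$.

We call $K$ *$(\rho,\theta)$-TV-stable* if $\mathrm{TV}(K_x,K_{x'})\le\theta$ for all $x\in\mathcal X$ and all images $x'$ with $\|x-x'\|_\infty\le\rho$. We call it *$(\epsilon,\kappa)$-KL-stable* if $\mathrm{KL}(K_x\|K_{x'})\le\kappa$ for all $x\in\mathcal X$ and all images $x'$ with $\|x-x'\|_\infty\le\epsilon$.

**Margins.** A base classifier, possibly randomized, is applied to $y\sim K_x$. Its *margin* at $x$ is the probability of the correct label minus the largest probability of another label. We say that *margin $\gamma$ guarantees radius $\rho$ at $x$* if every base classifier with margin at least $\gamma$ at $x$ has positive margin throughout the $\ell_\infty$ ball of radius $\rho$ around $x$. This is the most that any certificate based only on $K$ and the margin can assert.

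Total variation characterizes this property up to a factor of two. The condition $\mathrm{TV}(K_x,K_{x'})<\gamma/2$ on the ball is sufficient, because the margin changes by at most twice the total variation. The condition $\mathrm{TV}(K_x,K_{x'})<\gamma$ is necessary. Indeed, if $K_x(A)-K_{x'}(A)\ge\gamma$, consider the binary classifier that is correct with probability $\frac12(1+\mathbf 1_A(y)-K_{x'}(A))$. It has margin at least $\gamma$ at $x$ and margin $0$ at $x'$.

**The KL certificate.** Using Pinsker's inequality, Zhang and Liang certify radius $\epsilon$ at an image with margin $\gamma>0$ when
$$\sup_{\|x'-x\|_\infty\le\epsilon}\mathrm{KL}(K_x\|K_{x'})<\gamma^2/2. \tag{1}$$
They use a computable upper bound on the left side. We allow its exact value.

## 3 Stochastic transformations

We use three transformations. The first is the baseline, the second proves the upper bound, and the third is the defense that KL certificates cannot match.

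**Gaussian randomization.** The transformation $K_x=\mathcal N(x,D^2I)$ has distortion $D$. For every $\kappa>0$ it is $(D\sqrt{2\kappa/n},\kappa)$-KL-stable.

**Moment randomization.** For parameters $\sigma,r>0$ and a finitely supported distribution $Q$ on $\mathbb R^n$, define
$$G(Q):=\mathcal N\Big(\mathrm{mean}(Q),\ \sigma^2I+\tfrac1r\,\mathrm{Cov}(Q)\Big). \tag{2}$$
Moment randomization applies $G$ to the output distributions of another transformation. The covariance term hides movements of the mean, and the isotropic term hides movements of the covariance. The parameter $r$ balances the two.

**List discretization.** A *list* is a tuple $v=(v_1,\dots,v_m)$ of vectors in $\{0,1\}^d$, with average $\bar v\in[0,1]^d$. Let $\mathcal T$ be a set of lists, and fix parameters $\rho,\theta$. We encode $v\in\mathcal T$ as an image $x(v)$ with two parts.

The *content* consists of $k=\lfloor n/(2d)\rfloor$ copies of $\bar v$. The remaining pixels form the *texture*:
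$$x(v)_l:=4\rho\,\big(1+\cos\phi_l(v)\big),\qquad \phi_l(v):=U_l+\frac1{\sqrt{\theta m}}\sum_{j=1}^m\xi_l(j,v_j). \tag{3}$$
The phases $U_l\in[0,2\pi)$ and signs $\xi_l(j,u)\in\{\pm1\}$ are fixed in advance and are known to the adversary.

Given any input image, list discretization finds the list $v\in\mathcal T$ whose encoding is nearest in $\ell_\infty$, breaking ties in a fixed order. It draws $j\in[m]$ uniformly and outputs $k$ copies of $v_j$, with all texture pixels set to $0$. The output lies in $\{0,1\}^n$.

## 4 Theoretical analysis

We first show that TV-stability can always be converted to KL-stability. We then show that the conversion is nearly optimal, and translate both results into statements about certification.

### 4.1 Upper bound on the KL divergence

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $\theta\in(0,1)$, $0<\rho\le D$ and $0<\kappa\le n$. Suppose that $\mathcal X$ admits a $(\rho,\theta)$-TV-stable transformation with distortion $D$. Then it admits an $(\epsilon,\kappa)$-KL-stable Gaussian transformation with distortion $50D/(1-\theta)$, where*
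$$\epsilon=\frac{c\,(1-\theta)\,\rho\,\min\{\kappa^{1/2},\kappa^{1/4}\}}{n^{1/4}\sqrt{\log n}} .$$

The original transformation may have infinite KL divergence between arbitrarily close images. For constant $\theta$ and $\kappa$, the new radius exceeds that of Gaussian randomization as soon as $\rho\gg Dn^{-1/4}\sqrt{\log n}$.

#### 4.1.1 Proof of Proposition 1

**Notation.** Put $a:=1-\theta$ and $R:=8D/a$. For finitely supported distributions, let $H(Q,Q'):=\|\sqrt Q-\sqrt{Q'}\|$ be the Hellinger distance.

The first lemma turns a constant overlap at distance $\rho$ into a small Hellinger distance at shorter distances. Its proof adapts Ball's use of reversible Markov chains for Lipschitz extension [2], together with the forward–backward martingale decomposition [18, 20].

**Lemma 1.** *Under the hypotheses of Proposition 1, let $N\subseteq\mathcal X$ be finite, let $t\ge1$ be an integer, and put $\eta:=\rho/\sqrt{8t\log(16n)}$. There are finitely supported distributions $(Q_x)_{x\in N}$ such that $Q_x$ is supported within Euclidean distance $2R\sqrt n$ of $x$, and*
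$$H(Q_x,Q_{x'})\le\frac{24}{a\sqrt t}\qquad\text{whenever }\|x-x'\|_\infty\le\eta .$$

*Proof.* Let $K$ be the given transformation. Project its output onto the cube and round it to a grid of mesh at most $D$. This preserves TV-stability, leaves distortion at most $2D$, and makes the output set $\mathcal Y$ finite. The vectors $f_x:=\sqrt{K_x}\in\mathbb R^{\mathcal Y}$ are nonnegative unit vectors. For $x,x'\in N$ with $\|x-x'\|_\infty\le\rho$,
$$\langle f_x,f_{x'}\rangle\ge\sum_y\min\{K_x(y),K_{x'}(y)\}\ge a. \tag{4}$$

Call $x,x'\in N$ *adjacent* if $\|x-x'\|_\infty\le\eta$. We claim that there are vectors $u_x$ in the unit ball of $\mathbb R^{\mathcal Y}$ such that
$$\langle u_x,f_x\rangle\ge a/2\ \text{ for all }x,\qquad \|u_x-u_{x'}\|^2\le4/t\ \text{ for adjacent }x,x'. \tag{5}$$
These are finitely many convex constraints on a compact convex set. By the minimax theorem, it suffices to satisfy them on average. So fix a distribution $\lambda$ on $N$ for the first family of constraints, and a symmetric distribution $w$ on adjacent ordered pairs for the second.

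Let $w_1$ be the marginal of $w$, and set
$$J:=\tfrac14w+\tfrac14\mathrm{diag}(w_1)+\tfrac12\mathrm{diag}(\lambda).$$
This is a symmetric distribution on pairs, with marginal $\pi=(\lambda+w_1)/2$. On the support of $\pi$, the chain $T(x,x'):=J(x,x')/\pi(x)$ is reversible and stays in place with probability at least $1/2$. Its spectrum therefore lies in $[0,1]$. Take $u:=T^tf$ on this support and $u:=0$ elsewhere. Then
$$\mathbb E_w\|u_x-u_{x'}\|^2=8\langle u,(I-T)u\rangle_\pi\le8\max_{0\le s\le1}s^{2t}(1-s)\le\frac4t .$$

For the other average, let $X_0,\dots,X_t$ be the stationary chain, and fix a pixel $i$. Write $\delta_s:=X_{s+1,i}-X_{s,i}$ and $b(x):=\mathbb E[\delta_0\mid X_0=x]$. Both have absolute value at most $\eta$. Define
$$F:=\sum_{s<t}\big(\delta_s-b(X_s)\big),\qquad F':=\sum_{s<t}\big(-\delta_s-b(X_{s+1})\big).$$
The sum $F$ consists of martingale differences, each with conditional range of length at most $2\eta$. By reversibility, $F'$ has the same law as $F$. Moreover,
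$$F-F'=2(X_{t,i}-X_{0,i})-b(X_0)+b(X_t),$$
so $|X_{t,i}-X_{0,i}|\le\max\{|F|,|F'|\}+\eta$. Since $\eta\le\rho/2$, the Azuma–Hoeffding inequality and a union bound give
$$\Pr\big(\|X_t-X_0\|_\infty>\rho\big)\le4n\,e^{-\rho^2/(8t\eta^2)}=\tfrac14 .$$
If the chain starts from $\lambda\le2\pi$, this probability is at most $1/2$. By (4),
$$\mathbb E_\lambda\langle u_x,f_x\rangle=\mathbb E_{X_0\sim\lambda}\langle f_{X_t},f_{X_0}\rangle\ge a/2 .$$
This proves (5).

It remains to localize and normalize. Let $\chi_x(y)$ be $2-\|y-x\|/(R\sqrt n)$, clipped to $[0,1]$, and let $z_x:=\chi_xu_x$ be the pointwise product. Markov's inequality gives $\|(1-\chi_x)f_x\|\le2D/R=a/4$. Hence $\|z_x\|\ge\langle z_x,f_x\rangle\ge a/4$.

For adjacent $x,x'$ we have $|\chi_x-\chi_{x'}|\le\eta/R\le1/\sqrt t$, so $\|z_x-z_{x'}\|\le3/\sqrt t$. Set $Q_x(y):=z_x(y)^2/\|z_x\|^2$. This distribution has the required support, and
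$$H(Q_x,Q_{x'})\le\frac{2\|z_x-z_{x'}\|}{\|z_x\|}\le\frac{24}{a\sqrt t}.\qquad\square$$

The second lemma passes from Hellinger distance to KL divergence.

**Lemma 2.** *Suppose that the finite supports of $Q$ and $Q'$ lie in a common set of Euclidean diameter at most $\sigma\sqrt n$. If $H(Q,Q')\le h$ and $r\ge144h^2n$, then*
$$\mathrm{KL}\big(G(Q')\,\|\,G(Q)\big)\le18h^2\,(r+n/r).$$

*Proof.* Rescale so that $\sigma=1$. Write $e:=\sqrt{Q'}-\sqrt Q$, so that $Q'-Q=2e\sqrt Q+e^2$. For any function $\varphi$ on the two supports, Cauchy–Schwarz gives
$$|\mathbb E_{Q'}\varphi-\mathbb E_Q\varphi|\le2h\,(\mathbb E_Q\varphi^2)^{1/2}+h^2\max|\varphi|. \tag{6}$$
Let $G(Q)=\mathcal N(\mu,\Sigma)$ and $G(Q')=\mathcal N(\mu',\Sigma')$, and put $z:=\Sigma^{-1/2}(y-\mu)$. Since $\Sigma\succeq I$, we have $\|z\|^2\le n$ on both supports. Since $\Sigma\succeq\mathrm{Cov}(Q)/r$, we have $\mathbb E_Qzz^\top\preceq rI$.

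Let $\Delta:=\mathbb E_{Q'}z=\Sigma^{-1/2}(\mu'-\mu)$. Applying (6) to linear functions of $z$ gives
$$\|\Delta\|\le2h\sqrt r+h^2\sqrt n\le3h\sqrt r .$$
Next take $\varphi=z^\top Az$, where $A$ is symmetric and $\|A\|_F=1$. Then $|\varphi|\le n$ and $\mathbb E_Q\varphi^2\le n\,\mathbb E_Q\|Az\|^2\le nr$. Therefore
$$\|\mathbb E_{Q'}zz^\top-\mathbb E_Qzz^\top\|_F\le2h\sqrt{nr}+h^2n\le3h\sqrt{nr}.$$
We also have $\|\Delta\|\le\sqrt n$, so $\|\Delta\|^2\le3h\sqrt{nr}$. It follows that
$$E:=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I=\tfrac1r\big(\mathbb E_{Q'}zz^\top-\mathbb E_Qzz^\top-\Delta\Delta^\top\big)$$
satisfies $\|E\|_F\le6h\sqrt{n/r}\le1/2$. Since $s-\log(1+s)\le s^2$ for $s\ge-1/2$, the KL divergence is
$$\tfrac12\big(\|\Delta\|^2+\operatorname{tr}E-\log\det(I+E)\big)\le\tfrac12\big(9h^2r+36h^2n/r\big).\qquad\square$$

**Completing the proof.** Choose
$$h:=\frac{\min\{\kappa^{1/2},\kappa^{1/4}\}}{12\,n^{1/4}},\qquad r:=\sqrt{n\max\{\kappa,1\}},\qquad t:=\Big\lceil\Big(\frac{24}{ah}\Big)^2\Big\rceil,\qquad\sigma:=5R .$$
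Then $r\ge144h^2n$ and $18h^2(r+n/r)\le36h^2r=\kappa/4$.

Let $\eta$ be as in Lemma 1, and apply that lemma to a finite $(\eta/4)$-net $N\subseteq\mathcal X$ in the $\ell_\infty$ metric. For any image $x$, let $\hat x$ be its nearest point in $N$, with ties broken in a fixed order. Our transformation is $x\mapsto G(Q_{\hat x})$.

Suppose that $x\in\mathcal X$ and $\|x-x'\|_\infty\le\eta/4$. Then $\hat x$ is within $\eta/4$ of $x$ and $\hat x'$ is within $\eta/2$ of $x'$, so $\hat x$ and $\hat x'$ are adjacent. The supports of $Q_{\hat x}$ and $Q_{\hat x'}$ together have diameter at most $(4R+\eta)\sqrt n\le\sigma\sqrt n$. By Lemmas 1 and 2, the KL divergence in either direction is at most $\kappa$. Since $h\le1/12$, we have $t\le2(24/(ah))^2$. Thus $\eta/4$ is at least the stated $\epsilon$ for a suitable absolute constant $c$.

Finally, for $x\in\mathcal X$ the mean of $G(Q_{\hat x})$ is within $3R\sqrt n$ of $x$. Its covariance has trace at most $25R^2n+4R^2n$. The distortion is therefore at most $\sqrt{38}\,R\le50D/a$. $\square$

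### 4.2 Lower bound on the KL divergence

**Proposition 2.** *Fix $D\in(0,1/8]$ and $\theta\in(0,1)$. There are constants $C$ and $n_0$, depending only on $D$ and $\theta$, such that the following holds for all $n\ge n_0$, $0<\rho\le D/10$ and $1\le\kappa\le\sqrt n$. There is a distribution $\nu$ on a finite class $\mathcal X\subset[0,1]^n$ with two properties.*

*(a) A list discretization is $(\rho,\theta)$-TV-stable and has distortion $D$ on $\mathcal X$.*

*(b) Let $\mathcal C\subseteq\mathcal X$ satisfy $\nu(\mathcal C)\ge\max\{e^{-\kappa},1/n\}$, and let $K$ be any transformation with distortion $1/8$ on $\mathcal C$. Then there are $x,x'\in\mathcal C$ with $\mathrm{KL}(K_x\|K_{x'})>\kappa$ and*
$$\|x-x'\|_\infty\le C\max\Big\{\rho\Big(\frac{\kappa\log n}{n}\Big)^{1/4},\ \Big(\frac{\kappa\log n}{n}\Big)^{1/2}\Big\}. \tag{7}$$

The two terms in (7) correspond to moment randomization and Gaussian randomization. To make this precise, fix $\theta$ and $D\le(1-\theta)/400$, so that Proposition 1 yields distortion at most $1/8$. Among classes admitting a $(\rho,\theta)$-TV-stable transformation with distortion $D$, consider the worst case of the best KL-stable radius at level $\kappa$ and distortion $1/8$. In the range of Proposition 2, this radius is
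$$\max\big\{\rho\,(\kappa/n)^{1/4},\ (\kappa/n)^{1/2}\big\}$$
up to a factor $O(\sqrt{\log n})$ in either direction. In particular, a class can have TV radius $n^{-1/4}$ while no KL certificate improves on plain Gaussian noise by more than a logarithmic factor.

Both images in (b) belong to $\mathcal C$, so reversing the direction of the divergence does not help. The conclusion also holds for every Rényi divergence of order at least one, since these dominate the KL divergence.

#### 4.2.1 Proof of Proposition 2

The main step is to find a small family of lists whose averages cannot be released with bounded KL divergence. We start from the beta-prior fingerprinting identity of Steinke and Ullman [24], and thin out the lists by random binning in the style of Slepian and Wolf [23].

**Lemma 3.** *Fix $\beta\in(0,1/72]$. Let $d$ be sufficiently large in terms of $\beta$, let $1\le\kappa\le d^{2/3}$, and put $m:=\lfloor\beta\sqrt{d/\kappa}/100\rfloor$. There is a distribution $\nu_0$ on a set $\mathcal T$ of lists of length $m$ such that:*

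*(i) $|\mathcal T|\le d^d$.*

*(ii) $\sum_i\bar v_i(1-\bar v_i)\le\beta d$ for every $v\in\mathcal T$.*

*(iii) Let $\mathcal C\subseteq\mathcal T$ satisfy $\nu_0(\mathcal C)\ge\max\{e^{-\kappa},d^{-2}\}$. Let $(L_v)_{v\in\mathcal C}$ be distributions on $\mathbb R^d$ with $\mathbb E_{Y\sim L_v}\|Y-\bar v\|^2\le d/16$. Then $\mathrm{KL}(L_v\|L_{v'})>\kappa$ for some $v,v'\in\mathcal C$ that differ in exactly one of their $m$ entries.*

*Proof.* Call a quantity *negligible* if it is $O(d^{-A})$ for every fixed $A$, uniformly in $\kappa$. Draw $P\in(0,1)^d$ with independent $\mathrm{Beta}(\beta,\beta)$ coordinates. Let $p(\cdot\mid P)$ be the product distribution on $\{0,1\}^d$ with mean $P$. Given $P$, draw the entries of $V=(V_1,\dots,V_m)$ independently from $p(\cdot\mid P)$. Put
$$\ell:=\mathbb E[-\log p(V_1\mid P)],\qquad b:=\sqrt{\kappa d}\,\log d,\qquad\lambda:=\sqrt{\kappa/d},\qquad M:=\lfloor e^{\ell-2b}\rfloor .$$
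The ratio $\ell/d$ is a constant in $(0,\log2]$, and $b=o(d)$. Hence $\frac12e^{\ell-2b}\le M\le2^d$ for large $d$.

Call $u\in\{0,1\}^d$ *typical for $P$* if $|\log p(u\mid P)+\ell|\le b$. The variable $-\log p(V_1\mid P)$ is a sum of $d$ independent nonnegative variables $Z_i$, each with $\mathbb Ee^{Z_i}=2$. By Bernstein's inequality for subexponential variables, $V_1$ is atypical with probability at most $2e^{-\Omega(\min\{b^2/d,\,b\})}$, which is negligible.

**Step 1: a hash whose bins are all subgaussian.** Given $g:\{0,1\}^d\to[M]$, call $P$ *good* if
$$\sum_{\substack{u\text{ typical for }P\\ g(u)=i}}p(u\mid P)\,e^{\lambda\langle y,u-P\rangle}\le\frac{2e^\kappa}{M}\qquad\text{for all }i\in[M],\ y\in[-\tfrac12,\tfrac12]^d. \tag{8}$$
The left side is convex in $y$, so it suffices to check the $2^d$ vertices.

Fix $P$, $i$ and a vertex $y$, and choose $g$ uniformly at random. The left side of (8) is then a sum of independent variables in $[0,w]$, where $w:=e^{-\ell+b+\lambda d/2}$. By Hoeffding's lemma, its mean is at most $e^{\lambda^2d/32}/M\le\mu:=e^\kappa/M$. Since $\lambda d\le b$, we have $\mu/w\ge e^{b/2}$.

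By the multiplicative Chernoff bound, the sum exceeds $2\mu$ with probability at most $e^{-\mu/(3w)}$. So each fixed $P$ fails to be good with probability at most $4^d\exp(-e^{b/2}/3)$. By averaging, we can fix one $g$ for which the random $P$ is good except with negligible probability.

**Step 2: the hash values leave few lists.** Let $\mathcal T_0$ consist of the lists that satisfy the inequality in (ii) and also
$$\prod_jp(v_j\mid\bar v)\ge e^{-m(\ell+b)}. \tag{9}$$
The average $\bar v$ has at most $(m+1)^d$ possible values. For each value, at most $e^{m(\ell+b)}$ lists satisfy (9). Hence $|\mathcal T_0|\le(m+1)^de^{m(\ell+b)}$.

We have $V\in\mathcal T_0$ except with negligible probability. Indeed, (9) holds when all $V_j$ are typical, because $\bar V$ maximizes the likelihood. For (ii), the variables $\bar V_i(1-\bar V_i)$ are independent and bounded, with mean at most $\mathbb EP_i(1-P_i)\le\beta/2$, so Hoeffding's inequality applies.

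For $s\in[M]^m$, let $\mathcal T_s:=\{v\in\mathcal T_0:g(v_j)=s_j\text{ for all }j\}$. These sets partition $\mathcal T_0$. Call $\mathcal T_s$ *small* if $|\mathcal T_s|\le d^d$. At most $|\mathcal T_0|/d^d$ of them are not small.

Given a good $P$, apply (8) with $y=0$. The probability that all $V_j$ are typical and have prescribed hash values is at most $(2e^\kappa/M)^m$. Up to a negligible term, the probability that $V$ lies in a set that is not small is therefore at most
$$\frac{|\mathcal T_0|}{d^d}\Big(\frac{2e^\kappa}M\Big)^m\le\Big(\frac{m+1}{d}\Big)^d\big(4e^{\kappa+3b}\big)^m\le d^{-d/3}.$$
Here we used $m+1\le\sqrt d$, $\kappa+\log4\le b$ and $mb\le(d\log d)/100$. Thus $V$ lies in a small set with probability at least $1/2$.

**Step 3: accuracy forces correlation.** Equip each nonempty small $\mathcal T_s$ with the conditional law of $V$. Each satisfies (i) and (ii). Suppose for contradiction that each violates (iii), as witnessed by a subset $\mathcal C_s$ and distributions $(L_v)_{v\in\mathcal C_s}$. Let $\mathcal C$ be the disjoint union of these subsets. Then
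$$q:=\Pr(V\in\mathcal C)\ge\tfrac12\max\{e^{-\kappa},d^{-2}\}. \tag{10}$$

Project the outputs of each $L_v$ onto $[0,1]^d$ and subtract $\frac12\mathbf 1$. Now $L_v$ is supported on $[-\frac12,\frac12]^d$ and estimates $z(v):=\bar v-\frac12\mathbf 1$. Neither the errors nor the divergences have increased. Given $V$, draw $Y\sim L_V$ independently of $P$ if $V\in\mathcal C$, and set $Y:=0$ otherwise.

For $v\in\mathcal C$, property (ii) gives $(\frac14-\beta)d\le\|z(v)\|^2\le d/4$. Consequently,
$$\mathbb E[\langle Y,z(v)\rangle\mid V=v]\ge\|z(v)\|^2-\|z(v)\|\frac{\sqrt d}4\ge\Big(\frac18-\beta\Big)d\ge\frac d9 .$$
The posterior mean of $P$ is $\mathbb E[P\mid V]=(m\bar V+\beta\mathbf 1)/(m+2\beta)$. Since $Y$ and $P$ are independent given $V$,
$$\sum_{j=1}^m\mathbb E\langle Y,V_j-P\rangle=\frac{2\beta m}{m+2\beta}\,\mathbb E\langle Y,z(V)\rangle\ge\frac{\beta dq}9. \tag{11}$$

**Step 4: bounded divergence limits correlation.** Fix $j$ and an ordering of all lists. For $v\in\mathcal C$, let $v^*$ be the first list in $\mathcal C$ that agrees with $v$ outside entry $j$ and satisfies $g(v_j^*)=g(v_j)$. The lists $v$ and $v^*$ lie in the same $\mathcal C_s$, so $\mathrm{KL}(L_v\|L_{v^*})\le\kappa$. Note that $v^*$ depends on $v_j$ only through $g(v_j)$.

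On the event $V\in\mathcal C$, the Donsker–Varadhan inequality gives
$$\lambda\,\mathbb E[\langle Y,V_j-P\rangle\mid P,V]\le\kappa+\log W,\qquad W:=\int e^{\lambda\langle y,V_j-P\rangle}\,dL_{V^*}(y).$$
Let $\mathcal E$ be the event that $V\in\mathcal C$, $P$ is good and $V_j$ is typical for $P$. Condition on $P$ and on the entries other than $V_j$. Within each of the $M$ bins for $V_j$, the measure $L_{V^*}$ is fixed. Integrating (8) against it and summing over the bins gives $\mathbb E[\mathbf 1_{\mathcal E}W]\le2e^\kappa$.

Now use $\log W\le\log A+W/A$ with $A:=2e^\kappa/q$. Together with $\Pr(\mathcal E)\le q$ and (10), this yields
$$\lambda\,\mathbb E\big[\mathbf 1_{\mathcal E}\langle Y,V_j-P\rangle\big]\le q\,(\kappa+\log A+1)\le q\,(3\kappa+\log4+1)\le6q\kappa .$$
Outside $\mathcal E$, we have $Y=0$ except with negligible probability, and $|\langle Y,V_j-P\rangle|\le d$ always holds. By (10), this part contributes at most $q$ for large $d$. Therefore
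$$\mathbb E\langle Y,V_j-P\rangle\le7q\sqrt{\kappa d}.$$
Summing over $j$ and comparing with (11) gives $m\ge\beta\sqrt{d/\kappa}/63$. This contradicts the choice of $m$, so some small $\mathcal T_s$ satisfies (iii). $\square$

**Encoding the lists.** Apply Lemma 3 with $\beta:=D^2/2$ and $d:=\lfloor n/(50\log n)\rfloor$. For large $n$ we have
$$\kappa\le d^{2/3},\qquad d^{-2}\le1/n,\qquad\theta m\ge1,\qquad|\mathcal T|\le e^{n/50},\qquad n/4\le kd\le n/2 .$$
We claim that the phases and signs in (3) can be chosen so that, for all $v,v'\in\mathcal T$,
$$v\text{ and }v'\text{ differ in more than }\theta m\text{ entries}\quad\Longrightarrow\quad\|x(v)-x(v')\|_\infty>2\rho. \tag{12}$$

Choose them independently and uniformly, as in random Fourier features [22]. Put $\omega:=1/\sqrt{\theta m}\le1$, and suppose that $v$ and $v'$ differ in $h>\theta m$ entries. Then $\phi_l(v)-\phi_l(v')$ is $\omega$ times a sum of $2h$ independent signs. Averaging first over $U_l$, and using $\cos\omega\le e^{-\omega^2/2}$, we get
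$$\mathbb E\big(\cos\phi_l(v)-\cos\phi_l(v')\big)^2=1-(\cos\omega)^{2h}\ge1-e^{-1}.$$
The squared difference is at most $4$, so it exceeds $1/4$ with probability at least $(1-e^{-1}-\frac14)/4>1/11$. When it does, pixel $l$ differs by more than $2\rho$. There are at least $n/2$ independent texture pixels, so (12) fails with probability at most $|\mathcal T|^2e^{-n/22}<1$.

Fix a choice satisfying (12). Let $\mathcal X:=\{x(v):v\in\mathcal T\}$, and let $\nu$ be the law of $x(v)$ under $\nu_0$.

**Proof of (a).** Let $x\in\mathcal X$ and $\|x-x'\|_\infty\le\rho$. Let $v$ and $v'$ be the lists decoded from $x$ and $x'$. Then $x(v)=x$ and $\|x(v')-x'\|_\infty\le\rho$. By (12), the two lists differ in at most $\theta m$ entries. Using the same index $j$ for both outputs shows that their total variation distance is at most $\theta$. The expected squared error at $x$ is at most
$$k\sum_i\bar v_i(1-\bar v_i)+(8\rho)^2n\le\Big(\frac14+\frac{64}{100}\Big)D^2n\le D^2n .$$

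**Proof of (b).** For each $v\in\mathcal T$ with $x(v)\in\mathcal C$, draw $y\sim K_{x(v)}$ and average its $k$ content blocks. Let $L_v$ be the law of the result. By convexity,
$$\mathbb E_{Y\sim L_v}\|Y-\bar v\|^2\le\frac n{64k}\le\frac d{16}.$$
Lemma 3(iii) and the data processing inequality give two such lists $v,v'$ that differ in one entry and satisfy $\mathrm{KL}(K_{x(v)}\|K_{x(v')})>\kappa$. Their content pixels differ by at most $1/m$. By (3), their texture pixels differ by at most $8\rho/\sqrt{\theta m}$. Since $1/m=O(D^{-2}\sqrt{\kappa\log n/n})$, this proves (7). $\square$

### 4.3 Certified accuracy

Suppose that, under some transformation with distortion $D$, margin $\gamma\in(0,1)$ guarantees radius $\rho\le D$ at every image of $\mathcal X$. By Section 2, this transformation is $(\rho,\gamma)$-TV-stable. Proposition 1 with $\kappa=\gamma^2/3$ then gives a Gaussian transformation with distortion $50D/(1-\gamma)$. It satisfies (1) throughout $\mathcal X$ at radius
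$$\Omega\Big(\frac{\gamma(1-\gamma)\,\rho}{n^{1/4}\sqrt{\log n}}\Big).$$
The certificate applies wherever the base classifier has margin at least $\gamma$ under the new transformation. We control the distortion of the new transformation, but we do not claim that it preserves the margins of a particular classifier.

At a radius larger by a logarithmic factor, certified accuracy can collapse.

**Proposition 3.** *Fix $D\in(0,1/8]$ and $\gamma\in(0,1)$. There is a constant $C$ such that, for all large $n$, some distribution $\nu$ on a finite class of images has the following properties, with $\epsilon:=Cn^{-1/4}\sqrt{\log n}$.*

*(a) Under a list discretization with distortion $D$, margin $\gamma$ guarantees radius $D/10$ at every image of the class.*

*(b) For every transformation with distortion $1/8$ and every base classifier, the KL certificate (1) holds at radius $\epsilon$ with $\nu$-probability less than $1/n$, whatever the classifier's margins are.*

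*(c) For every Gaussian transformation with distortion $1/8$, margin $\gamma$ guarantees radius $\epsilon$ with $\nu$-probability less than $1/n$.*

Part (c) allows the mean and covariance to depend arbitrarily on the input, and it covers exact Neyman–Pearson certificates.

*Proof.* Apply Proposition 2 with $\theta=\gamma/3$, $\rho=D/10$ and $\kappa=\log n$. The right side of (7) is at most $\epsilon$ for a suitable $C$. Part (a) follows because $\theta<\gamma/2$.

For (b), let $\mathcal C$ be the set of certified images. Any two of its members within distance $\epsilon$ have divergence below $1/2\le\kappa$. Proposition 2(b) forces $\nu(\mathcal C)<1/n$.

For (c), let $\mathcal C$ be the set of images at which the guarantee holds. Any two of its members within distance $\epsilon$ have output distributions at total variation distance below $\gamma$. It suffices to show that two such Gaussians have KL divergence bounded in terms of $\gamma$ alone, since this bound is below $\log n$ for large $n$.

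The two Gaussians are not mutually singular, so they have the same affine support. In suitable coordinates on it, they are $\mathcal N(\mu,\mathrm{diag}(s))$ and $\mathcal N(0,I)$. Their Hellinger affinity is at least $1-\gamma$, which means that
$$\sum_i\Big(\frac{\mu_i^2}{4(1+s_i)}+\frac12\log\frac{1+s_i}{2\sqrt{s_i}}\Big)\le\log\frac1{1-\gamma}.$$
All terms are nonnegative, so every $s_i$ lies in a compact subinterval of $(0,\infty)$ determined by $\gamma$. On this interval, $s-1-\log s$ is at most a constant times $\log\frac{1+s}{2\sqrt s}$, because both functions vanish only at $s=1$, and exactly to second order. Hence the divergence $\frac12\sum_i(\mu_i^2+s_i-1-\log s_i)$ is bounded in terms of $\gamma$. $\square$

## 5 Discussion

Earlier comparisons between certificates keep the noise distribution fixed. Cohen et al. [8] improve the privacy-based and Rényi-based bounds [15, 16] for Gaussian noise. Dvijotham et al. [10] and Hayes [12] study general divergences, and Pinot et al. [21] show that Rényi robustness implies total variation robustness. Proposition 1 is a converse of the KL case in which the transformation may change, and Proposition 2 shows that its cost is necessary. Chen et al. [7] examine the limitations of deterministic pixel discretization. Input-dependent and multi-step Gaussian defenses appear in [1, 19, 25]. Our lower bound assumes nothing about the form of the transformation beyond its distortion.

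The closest antecedents of our example come from privacy. Barber and Duchi [3] compare total variation privacy with KL privacy, and discuss the mechanism that releases one random record, which is the last step of list discretization. Fingerprinting and tracing arguments [6, 11, 24] show that privately averaging $d$-dimensional records requires about $\sqrt d$ of them. The new ingredient in Lemma 3 is that this obstruction persists on only $e^{O(d\log d)}$ datasets, and on every subset of them with substantial probability.

Gaussian noise shaped by a data-dependent covariance is used in private mean estimation [5, 13], and (2) borrows this idea. Lin et al. [17] convert approximate privacy to pure privacy when the additive error is exponentially small in the dimension. Proposition 1 instead starts from a constant additive error and ends with a KL bound.

We have shown that optimizing the transformation brings the KL certificate within a factor $n^{1/4}$ of the best margin-based radius, up to logarithms, and no closer in general. Three limitations remain. First, our bounds differ by a factor $(\log n)^{3/4}$ when $\rho$ and $\kappa$ are constant. Second, we measure utility by distortion, which suits a defense meant for arbitrary pre-trained classifiers but excludes transformations that keep only what one task needs. Third, the hard images are synthetic and their decoder uses exhaustive search. We do not know whether natural images exhibit a polynomial gap.
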